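\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\Hhat{\widehat{H}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\begin{document}

\title{The Order of Public Voting in Distributed Hypothesis Testing: Nearly Identical Agents and Gaussian Trios}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A team tests a binary hypothesis by an $L$-out-of-$N$ vote. The agents vote in public, one at a time, each comparing a conditionally independent private signal with a threshold that may depend on the earlier votes. Rhim and Goyal observed numerically that, of three Gaussian agents, the one with the median signal-to-noise ratio (SNR) should vote first. They asked for ordering rules for larger teams and other likelihoods.
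We find such a rule for nearly identical agents, for all $1<L<N$ and all smooth likelihoods with unbounded log-likelihood ratios and monotone hazard ratios. To second order in the differences between agents, the effect of the order is governed by one index per agent and one signed constant. Suppose the indices are not nearly tied. If the constant is positive, every optimal order is \emph{middle-out}: the agents who have voted always occupy consecutive ranks, and the two extremes vote last. If it is negative, every worst order is middle-out. For Gaussian signals the index increases with SNR, and the constant is positive exactly on a bounded interval of prior log-odds.
We also treat majority voting by three Gaussian agents with arbitrary SNRs $\gamma_1>\gamma_2>\gamma_3$ in two limits. When all the noise is scaled down sufficiently, the median agent should vote first. When the prior is sufficiently skewed, she should vote first if $\gamma_1^3>\gamma_2\gamma_3(2\gamma_1+\gamma_3)$, but the weakest agent should if the inequality is reversed. The median rule is therefore false in general, even for Gaussian signals.
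\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that five engineers have each inspected a bridge and will decide by majority whether to close it. They announce their votes one after another, and all of them want only that the collective decision be right. Their instruments differ in precision. The chair cannot give the better instruments more votes, but she can choose the order in which the engineers speak. Should she begin with the best informed, so that the others can learn from that vote, or with the worst informed, so that weak evidence is not drowned out?

Rhim and Goyal~\cite{RG} posed this question in a model of distributed detection with social learning, and their computations with Gaussian signals suggested that neither answer is right. With three agents and majority rule, the agent with the median SNR was the best first voter. With four agents and the 2-out-of-4 rule, it was the agent with the second-highest SNR. They left open why these patterns occur, whether they hold for other likelihoods, and what the rule is for larger teams.

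We answer these three questions for nearly identical agents, in teams of any size, under the regularity conditions of Section~\ref{sec:problem}. Each agent has a scalar \emph{index}, which for Gaussian signals increases with her SNR. Let $S_m$ be the sum of squared deviations of the indices of the last $m$ voters from their mean. We prove that the minimum Bayes risk is
\begin{equation}
 \text{(terms that do not depend on the order)}
 \;-\;\kappa\,\chi\sum_{m=2}^{N-1}c_mS_m\;+\;\text{(third-order terms)},
 \label{eq:informal}
\end{equation}
with explicit positive constants $\kappa$ and $c_m$. The number $\chi$ has the sign of the curvature of the receiver operating characteristic (ROC), drawn on log-odds axes, at the agents' operating point.

When $\chi>0$, the team should keep its remaining voters as diverse as possible. It should start in the interior of the ranking and work outward, ending with the two extremes. For three agents this is the median rule. For four agents it selects the second-ranked or the third-ranked agent, depending on the gaps between the indices. When $\chi<0$ the preference is reversed. Both signs occur for Gaussian signals.

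For three Gaussian agents we also allow arbitrary differences in SNR. We prove the median rule when the noise is small enough. For strongly skewed priors we find the exact boundary between the SNR triples for which it holds and those for which it fails. It fails, for example, for the SNRs $5$, $4$, and $3$.

\subsection{Relations to Previous Work}

The model is that of~\cite{RG}. That paper proves that the order is irrelevant under the two unanimity rules, and hence that the last two voters can always be exchanged. It also argues that public votes are useless to identical agents, assuming that a common threshold is optimal in secret voting and that publicity does not change the first agent's threshold. Dekel and Piccione~\cite{DP} had shown that informative symmetric equilibria of simultaneous voting remain equilibria of sequential voting. Our expansion needs the common threshold to be the unique global optimum, so we prove this as a preliminary lemma. The hazard-ratio conditions that we use for it are familiar from jury models~\cite{DM} and social learning~\cite{HH,SST}.

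On ordering, Dekel and Piccione remark that better-informed voters should speak earlier when signals are binary, and they doubt that general conclusions are available beyond that case. Ottaviani and S{\o}rensen~\cite{OS} study experts who care about their own reputations. The closest results are those of Alpern and Chen. In~\cite{AC17} they find the median rule for a team of three by exhaustive search in a discrete model. In~\cite{AC22} they prove it for three jurors with linear signal densities and equal priors, each of whom votes for the state she believes more likely instead of optimizing the verdict. For larger juries they propose, on the basis of simulations, an order that ascends from the median juror to the best and then descends through the rest. That order also keeps the ranks consecutive, but it places the best juror in the middle of the sequence.

In decentralized detection, the ordering of two unequal sensors in tandem was studied by Papastavrou and Athans~\cite{PA}. Tay~\cite{Tay} showed that feedback does not improve the error exponent of identical sensors when the fusion center retains all messages. Here the fusion rule is fixed and the team is finite. Our exchange argument in Section~\ref{sec:middle} is of the kind used for variance objectives in scheduling~\cite{EC}.

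\subsection{Outline}

Section~\ref{sec:problem} gives the model. Section~\ref{sec:identical} analyzes the risk at and around a team of identical agents. Section~\ref{sec:near} proves~\eqref{eq:informal} and derives the ordering rule, and Section~\ref{sec:gauss} applies it to Gaussian signals. Section~\ref{sec:three} treats three Gaussian agents with arbitrary SNRs. Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}
\label{sec:problem}

A team of $N$ agents tests $H\in\{0,1\}$. We write $\P_h$ for probability given $H=h$. The agents have conditionally independent private signals and cast binary votes in a fixed order. The team decision is $\Hhat=1$ if at least $L$ votes equal $1$, and $\Hhat=0$ otherwise. The Bayes risk is
\[
 R=w_0\,\P_0\{\Hhat=1\}+w_1\,\P_1\{\Hhat=0\},
\]
where $w_h>0$ is the prior probability of $H=h$ times the cost of an error in that state. We call $\theta=\log(w_1/w_0)$ the \emph{prior log-odds}.

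As in~\cite{RG}, all agents use threshold rules. An agent votes $1$ exactly when the log-likelihood ratio $X$ of her signal exceeds a threshold $t\in[-\infty,\infty]$. In \emph{public voting} the threshold may depend on all earlier votes, and in \emph{secret voting} it may not. Voting is public unless we say otherwise. The risk of an order is the minimum of $R$ over all thresholds for that order.

Each agent has a \emph{type} $\xi$ in a neighborhood $\mathcal U$ of $0$ in $\R^k$, which determines her likelihoods. Put
\[
 \alpha(t,\xi)=\P_0\{X>t\},\qquad \beta(t,\xi)=\P_1\{X>t\},\qquad
 u=\log\frac{\beta}{\alpha},\qquad v=\log\frac{1-\beta}{1-\alpha}.
\]
Thus $u$ and $v$ are the log-likelihood ratios conveyed by the votes $1$ and $0$. Primes on $u$ and $v$ denote derivatives in $t$, and an omitted type is $0$. The family of types is \emph{regular} if the following conditions hold.
\begin{itemize}
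\item[(R1)] $X$ is finite almost surely under both hypotheses, $\alpha$ and $\beta$ are smooth on $\R\times\mathcal U$, and $f=-\partial_t\alpha$ is positive there.
\item[(R2)] For type $0$, $u'(t)<1$ and $v'(t)<1$ for all $t\in\R$.
\end{itemize}
Under (R1) we have $\partial_t\beta=-e^tf$. Also $e^u$ and $e^v$ are the $\P_0$-conditional means of $e^X$ on $\{X>t\}$ and $\{X\le t\}$. Hence
\[
 v<\min\{t,0\},\qquad u>\max\{t,0\},\qquad u'>0,\qquad v'>0 .
\]
The quantities $e^{t-u}$ and $e^{t-v}$ are the ratios of the hazard rates and of the reversed hazard rates of $X$ under the two hypotheses. Condition (R2) says that both have positive derivatives.

A history of votes is \emph{undecided} if it does not yet determine $\Hhat$. A strategy is a choice of one threshold for each undecided history. An undecided history with $i$ ones and $j$ zeros has \emph{state}
\[
 (A,B)=(L-1-i,\;N-L-j),\qquad A,B\ge0,
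\]
and $m=A+B+1$ agents have yet to vote. Let $T_{A,B}(y)$ be the probability that at least $A+1$ of $m$ independent Bernoulli$(y)$ votes equal $1$. Set $T_{-1,B}=1$ and $T_{A,-1}=0$. With $\pi_{A,B}(y)=\binom{A+B}{A}y^A(1-y)^B$, we have the binomial identities
\begin{equation}
\begin{gathered}
 T_{A,B}=yT_{A-1,B}+(1-y)T_{A,B-1},\qquad T_{A-1,B}-T_{A,B-1}=\pi_{A,B},\\
 T_{A-1,B}'=\frac{A}{y}\,\pi_{A,B},\qquad T_{A,B-1}'=\frac{B}{1-y}\,\pi_{A,B}.
\end{gathered}
\label{eq:binom}
\end{equation}

\section{Identical Agents}
\label{sec:identical}

\subsection{The Optimal Strategy}

\begin{lemma}
\label{lem:identical}
Let the family be regular, let $1\le L\le N$, and let every agent have type $0$. The unique optimal strategy uses the same threshold $t^*$ at every undecided history, where
\begin{equation}
 \theta+t^*+(L-1)\,u(t^*)+(N-L)\,v(t^*)=0 .
 \label{eq:tstar}
\end{equation}
\end{lemma}

\begin{IEEEproof}
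The left side of~\eqref{eq:tstar} has slope at least $1$, so $t^*$ exists and is unique. An optimal strategy exists by compactness. We use induction on $N$, the case $N=1$ being the likelihood ratio test. Let $(A,B)=(L-1,N-L)$, and let $t$ be the first threshold of an optimal strategy. For finite $t$ and $s$, define
\begin{align*}
 W_1(s)&=e^{\theta+t}\,T_{A-1,B}(\beta(s))-T_{A-1,B}(\alpha(s)),\\
 W_0(s)&=e^{\theta+t}\,T_{A,B-1}(\beta(s))-T_{A,B-1}(\alpha(s)),\\
 \Gamma(s)&=\theta+t+Au(s)+Bv(s).
\end{align*}
If all later agents use the threshold $t_j$ after a first vote $j$, then
\begin{equation}
 \partial_tR=w_0f(t)\,[W_1(t_1)-W_0(t_0)].
 \label{eq:foc}
\end{equation}
By~\eqref{eq:binom}, $W_1(s)-W_0(s)$ has the sign of $\Gamma(s)$. When $A,B\ge1$, the derivative $W_1'(s)$ has the sign of $-[\Gamma(s)+s-u(s)]$, and $W_0'(s)$ has the sign of $-[\Gamma(s)+s-v(s)]$.

First, $t$ is finite. Otherwise only one branch is reached, and by induction it uses a common finite threshold $s$. (If that branch is already decided, take any finite $s$.) Using $s$ in the other branch too does not change the risk. Then~\eqref{eq:foc} shows that the finite $t$ with $\Gamma(s)=0$ is strictly better.

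The two branches are therefore problems of the same kind, with log-odds $\theta+u(t)$ and $\theta+v(t)$. By induction they use common thresholds $t_1$ and $t_0$ satisfying
\begin{align*}
 \theta+u(t)+t_1+(A-1)u(t_1)+Bv(t_1)&=0\qquad(A\ge1),\\
 \theta+v(t)+t_0+Au(t_0)+(B-1)v(t_0)&=0\qquad(B\ge1).
\end{align*}
If one branch is decided, give it the threshold of the other.

Suppose $t>t^*$. The left sides above are increasing in $t_j$ and positive at $t_j=t$, so $t_1,t_0<t$. By (R2), $\Gamma(t_1)=(t-t_1)-(u(t)-u(t_1))>0$ if $A\ge1$, and similarly $\Gamma(t_0)>0$ if $B\ge1$. Thus both are positive in all cases. We claim that $W_1(t_1)>W_0(t_0)$, which is immediate if $t_1=t_0$.

If $t_1<t_0$, then $\Gamma(s)+s-v(s)>0$ on $[t_1,t_0]$, and so $W_1(t_1)>W_0(t_1)>W_0(t_0)$. If $t_0<t_1$, then for $s\le t_1$,
\[
 \Gamma(s)+s-u(s)\le\Gamma(t_1)+t_1-u(t_1)=t-u(t)<0,
\]
and so $W_1(t_1)>W_1(t_0)>W_0(t_0)$.

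The claim and~\eqref{eq:foc} contradict optimality. Exchanging the labels $0$ and $1$ excludes $t<t^*$. Hence $t=t^*$, and the branch equations give $t_1=t_0=t^*$.
\end{IEEEproof}

\subsection{The Risk Near the Optimal Strategy}

A strategy may have exponentially many thresholds, and they interact in the risk. The following change of variables separates them to second order.

For an undecided history $\nu$ with state $(A,B)$, let $p_\nu=(t_\nu-t^*,\xi_\nu)$, where $t_\nu$ and $\xi_\nu$ are the threshold and type of the agent who votes there. We regard $\alpha$ and $\beta$ as functions of $p$. Working backward from the last voter, define
\begin{equation}
 \bar p_\nu=\frac{p_\nu+A\,\bar p_{\nu1}+B\,\bar p_{\nu0}}{m},
 \qquad \delta_{\nu j}=\bar p_{\nu j}-\bar p_\nu .
 \label{eq:average}
\end{equation}
Here $\nu j$ is $\nu$ followed by the vote $j$. Terms that refer to a decided history have coefficient zero and are omitted throughout. The map from $(p_\nu)$ to $(\bar p_\nu)$ is triangular and invertible. Hence the average $\bar p_\emptyset$ at the empty history and the differences $\delta_{\nu j}$ form a linear system of coordinates.

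Let $\mu(\nu)=\binom{A+B}{A}\big/\binom{N-1}{L-1}$. This is the probability that a uniformly random arrangement of $L-1$ ones and $N-L$ zeros begins with $\nu$. Let $R_{\rm id}(p)$ be the risk when $p_\nu=p$ for all $\nu$, and put
\[
 \kappa=\tfrac12\,w_0\,f(t^*)\,\pi_{L-1,N-L}(\alpha(t^*))>0 .
\]
We write $D$ for the differential at $p=0$ and $\mathbf e$ for the unit vector in the threshold direction. A quadratic form and its symmetric bilinear form share one symbol.

\begin{lemma}
\label{lem:local}
For a regular family there are quadratic forms $q_1,q_0,q_2$ on $\R^{1+k}$ with
\begin{equation}
 q_1(\mathbf e,\cdot)=D(t-u),\qquad q_0(\mathbf e,\cdot)=D(t-v),\qquad q_2(\mathbf e,\cdot)=D(t-u-v),
 \label{eq:forms}
\end{equation}
such that, with $\|p\|=\max_\nu|p_\nu|$,
\begin{equation}
 R=R_{\rm id}(\bar p_\emptyset)+\kappa\sum_\nu\mu(\nu)
 \Big[mA\,q_1(\delta_{\nu1})+mB\,q_0(\delta_{\nu0})-AB\,q_2(\delta_{\nu1}-\delta_{\nu0})\Big]+O(\|p\|^3).
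 \label{eq:local}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Follow the quantity $T_{A,B}(\alpha(\bar p_\nu))$ along the sequence of votes. It equals $\Hhat$ once the history is decided. Summing its expected increments gives
\begin{equation}
 \P_0\{\Hhat=1\}=T_{L-1,N-L}(\alpha(\bar p_\emptyset))+\sum_\nu\P_0\{\nu\}\,\Delta_\nu,
 \label{eq:telescope}
\end{equation}
where
\[
 \Delta_\nu=\alpha(p_\nu)\,T_{A-1,B}(\alpha(\bar p_{\nu1}))+(1-\alpha(p_\nu))\,T_{A,B-1}(\alpha(\bar p_{\nu0}))-T_{A,B}(\alpha(\bar p_\nu)).
\]
Fix $\nu$. Write $\delta_j=\delta_{\nu j}$, $y=\alpha(\bar p_\nu)$, $\epsilon=\alpha(p_\nu)-y$, and $\epsilon_j=\alpha(\bar p_{\nu j})-y$. Let $\simeq$ denote equality up to $O(\|p\|^3)$. Taylor's formula and~\eqref{eq:binom} give
\begin{align}
 \frac{\Delta_\nu}{\pi_{A,B}(y)}\simeq{}&\epsilon+A\epsilon_1+B\epsilon_0+\frac{A\epsilon\epsilon_1}{y}-\frac{B\epsilon\epsilon_0}{1-y}\nonumber\\
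 &+\frac A2\Big(\frac{A-1}{y}-\frac{B}{1-y}\Big)\epsilon_1^2+\frac B2\Big(\frac Ay-\frac{B-1}{1-y}\Big)\epsilon_0^2 .
 \label{eq:taylor}
\end{align}
By~\eqref{eq:average}, $p_\nu-\bar p_\nu=-(A\delta_1+B\delta_0)$. Thus $\epsilon+A\epsilon_1+B\epsilon_0$ has no first-order part, and
\begin{align*}
 2(\epsilon+A\epsilon_1+B\epsilon_0)&\simeq D^2\alpha(A\delta_1+B\delta_0)+A\,D^2\alpha(\delta_1)+B\,D^2\alpha(\delta_0)\\
 &=mA\,D^2\alpha(\delta_1)+mB\,D^2\alpha(\delta_0)-AB\,D^2\alpha(\delta_1-\delta_0).
\end{align*}
In the other terms of~\eqref{eq:taylor} we may replace $\epsilon$ by $-A\epsilon_1-B\epsilon_0$. They then sum to
\[
 \frac{AB(\epsilon_1-\epsilon_0)^2-mA\epsilon_1^2}{2y}+\frac{mB\epsilon_0^2-AB(\epsilon_1-\epsilon_0)^2}{2(1-y)} .
\]
Consequently $2\Delta_\nu\simeq\pi_{A,B}(\alpha)\,[mAq_1^\alpha(\delta_1)+mBq_0^\alpha(\delta_0)-ABq_2^\alpha(\delta_1-\delta_0)]$, with all coefficients evaluated at $p=0$, where
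\[
 q_1^\alpha=D^2\alpha-\frac{(D\alpha)^2}{\alpha},\qquad
 q_0^\alpha=D^2\alpha+\frac{(D\alpha)^2}{1-\alpha},\qquad
 q_2^\alpha=q_1^\alpha+q_0^\alpha-D^2\alpha .
\]

Since $\Delta_\nu$ is of second order, the factor $\P_0\{\nu\}$ in~\eqref{eq:telescope} may also be evaluated at $p=0$. There, $\P_0\{\nu\}\,\pi_{A,B}(\alpha)=\mu(\nu)\,\pi_{L-1,N-L}(\alpha)$. The same calculation applies under $\P_1$ with $\beta$ in place of $\alpha$, and~\eqref{eq:tstar} says that
\[
 w_1\pi_{L-1,N-L}(\beta)=e^{-t^*}w_0\pi_{L-1,N-L}(\alpha).
\]
This proves~\eqref{eq:local} with $q_j=(q_j^\alpha-e^{-t^*}q_j^\beta)/f(t^*)$.

Finally, $\partial_t\alpha=-f$ and $\partial_t\beta=-e^tf$ give
\[
 q_1^\alpha(\mathbf e,\cdot)=-f\,D\log\frac f\alpha,\qquad
 e^{-t^*}q_1^\beta(\mathbf e,\cdot)=-f\,D\log\frac{e^tf}{\beta}.
\]
Hence $q_1(\mathbf e,\cdot)=D(t-u)$. For $q_0$ the denominators $\alpha,\beta$ become $1-\alpha,1-\beta$, and for $q_2$ they become $\alpha(1-\alpha),\beta(1-\beta)$. This yields~\eqref{eq:forms}.
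\end{IEEEproof}

\section{Nearly Identical Agents}
\label{sec:near}

From now on $1<L<N$, since the order is irrelevant otherwise~\cite{RG}. Let $R^*(\xi_1,\ldots,\xi_N)$ be the minimum risk when the $n$th voter has type $\xi_n$, and let $\|\xi\|=\max_n|\xi_n|$.

\subsection{The Effect of the Order}

With all derivatives evaluated at $(t^*,0)$, define
\begin{equation}
 \chi=u'+v'-1,\qquad
 \zeta(\xi)=\frac{\nabla_\xi u\cdot\xi}{1-u'}-\frac{\nabla_\xi v\cdot\xi}{1-v'} .
 \label{eq:index}
\end{equation}
We call $\zeta(\xi)$ the \emph{index} of an agent of type $\xi$.

Both quantities have simple meanings. On log-odds axes the ROC has slope $e^{t-u-v}$, and $\alpha$ decreases with $t$, so $\chi$ has the sign of the second derivative of that curve. As for the index, optimal thresholds equalize $u-t$ across agents under the \textsc{and} rule, and they equalize $t-v$ under the \textsc{or} rule. The two terms of $\zeta$ are the first-order threshold shifts that these two requirements impose on an agent of type $\xi$.

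To define the weights, put $\rho_1=u'/(1-v')$ and $\rho_0=v'/(1-u')$, both positive. For $2\le m\le N$, draw $m-1$ balls without replacement from an urn of $L-1$ ones and $N-L$ zeros. Let $A_m$ and $B_m$ be the numbers of ones and zeros drawn, and set
\begin{equation}
 \omega_m=\frac1{m-1}\,\E\left[\frac{A_mB_m}{1+\rho_1A_m+\rho_0B_m}\right],\qquad c_m=\omega_{m+1}-\omega_m\quad(2\le m<N).
 \label{eq:weights}
\end{equation}
Recall that $S_m$ is the sum of squared deviations of the indices of the last $m$ voters from their mean. The \emph{score} of an order is
\[
 \Psi=\sum_{m=2}^{N-1}c_mS_m .
\]

\begin{theorem}
\label{thm:main}
Fix a regular family, $1<L<N$, and positive weights $w_0,w_1$. Then $c_2,\ldots,c_{N-1}$ are positive, $R^*$ is smooth near $0$, and
\begin{equation}
 R^*(\xi_1,\ldots,\xi_N)=R_{\rm sym}(\xi_1,\ldots,\xi_N)-\kappa\,\chi\,\Psi+O(\|\xi\|^3),
 \label{eq:main}
\end{equation}
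where $R_{\rm sym}$ is a polynomial of degree at most two that is invariant under permutations of the agents.
\end{theorem}

\begin{IEEEproof}
We first minimize the second-order Taylor polynomial of $R$ over the thresholds, and then justify this step.

Let $\bar\xi_m$ be the mean type of the last $m$ voters. By~\eqref{eq:average}, the type component of $\bar p_\nu$ is $\bar\xi_m$. Hence $\delta_{\nu j}=(s_{\nu j},e_m)$, where $e_m=\bar\xi_{m-1}-\bar\xi_m$. The numbers $s_{\nu j}$ and the threshold component of $\bar p_\emptyset$ are free coordinates for the strategy. Each occurs in only one summand of~\eqref{eq:local}, so the summands can be minimized separately.

The first derivative of $R_{\rm id}$ in its threshold vanishes at $p=0$, and the second derivative is
\[
 2N\kappa\,[1+(L-1)u'+(N-L)v']>0 .
\]
The minimum of its Taylor polynomial depends only on $\bar\xi_N$ and is therefore symmetric in the agents.

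Now consider the bracket in~\eqref{eq:local} for one history. By~\eqref{eq:forms}, completing squares turns it into
\begin{align}
 &mA(1-u')\Big(s_1-\frac{\nabla_\xi u\cdot e_m}{1-u'}\Big)^2
 +mB(1-v')\Big(s_0-\frac{\nabla_\xi v\cdot e_m}{1-v'}\Big)^2
 +AB\chi\,(s_1-s_0)^2\nonumber\\
 &\qquad+mA\,r_1(e_m)+mB\,r_0(e_m),
 \label{eq:bracket}
\end{align}
where $r_1,r_0$ are fixed quadratic forms on $\R^k$. Suppose $A,B\ge1$. For a given value $s$ of $s_1-s_0$, the first two terms have minimum $(s-\zeta(e_m))^2/\Lambda$, where
\[
 \Lambda=\frac1{mA(1-u')}+\frac1{mB(1-v')} .
\]
Moreover
\[
 1+AB\chi\Lambda=\frac{1+\rho_1A+\rho_0B}{m}>0 .
\]
Thus the first line of~\eqref{eq:bracket} is a strictly convex quadratic in $(s_1,s_0)$, whatever the sign of $\chi$. Its minimum is
\begin{equation}
 \frac{AB\chi\,\zeta(e_m)^2}{1+AB\chi\Lambda}=\frac{mAB\,\chi\,\zeta(e_m)^2}{1+\rho_1A+\rho_0B}.
 \label{eq:nodemin}
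\end{equation}
If $AB=0$, that line is strictly convex in whichever variable is present, and its minimum is $0$, in agreement with~\eqref{eq:nodemin}.

We have shown that the Hessian of $R$ in the thresholds is positive definite at the strategy of Lemma~\ref{lem:identical}. That strategy is the unique minimizer on a compact set of strategies. The risk is jointly continuous in types and thresholds, including infinite thresholds, because $\alpha$ and $\beta$ are monotone in $t$. Hence all minimizers converge to that strategy as $\|\xi\|\to0$. By the implicit function theorem, for small $\|\xi\|$ the minimizer is unique and depends smoothly on the types. So $R^*$ is smooth and equals the minimum of the Taylor polynomial up to $O(\|\xi\|^3)$.

Next we sum over histories. Under the weights $\mu$, the state with $m$ agents remaining has the law of $(A_m,B_m)$. For any quadratic form $r$, the usual updating formula for sums of squares gives
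\[
 \sum_{m=2}^Nm(m-1)\,r(e_m)=\sum_{n=1}^Nr(\xi_n-\bar\xi_N),\qquad\text{and likewise}\qquad m(m-1)\,\zeta(e_m)^2=S_m-S_{m-1}.
\]
Since $\E A_m/(m-1)$ and $\E B_m/(m-1)$ do not depend on $m$, the second line of~\eqref{eq:bracket} sums to a symmetric function. Since $\omega_2=0$, the terms~\eqref{eq:nodemin} sum to
\[
 \chi\sum_{m=2}^N\omega_m(S_m-S_{m-1})=\chi\,\omega_NS_N-\chi\,\Psi .
\]
As $S_N$ is symmetric, this proves~\eqref{eq:main}.

It remains to show that $c_m>0$. Obtain $(A_m,B_m)$ from $(A_{m+1},B_{m+1})=(A,B)$ by discarding a random ball; here $A+B=m$. Put $Z=1+\rho_1A+\rho_0B$. The conditional contribution to $\omega_{m+1}$ is $AB/(mZ)$. If $AB=0$, the contribution to $\omega_m$ is also zero. Otherwise it is
\[
 \frac{AB}{m(m-1)}\left[\frac{A-1}{Z-\rho_1}+\frac{B-1}{Z-\rho_0}\right]
 =\frac{AB}{mZ}\cdot\frac1{m-1}\left[m-2+\frac{(A-1)\rho_1}{Z-\rho_1}+\frac{(B-1)\rho_0}{Z-\rho_0}\right].
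\]
Both $Z-\rho_1$ and $Z-\rho_0$ exceed $(A-1)\rho_1+(B-1)\rho_0$, so the last bracket is less than $m-1$. The event $AB>0$ has positive probability because $1<L<N$. Hence $\omega_m<\omega_{m+1}$.
\end{IEEEproof}

\subsection{The Ordering Rule}
\label{sec:middle}

Rank agents with distinct indices by index. We call an order \emph{middle-out} if the agents who have voted occupy consecutive ranks at every moment, and the last two voters are the highest-ranked and the lowest-ranked. Up to exchanging the last two voters, there are $2^{N-3}$ such orders. For $N=5$, in terms of ranks, they are
\[
 (3,2,4,1,5),\qquad(3,4,2,1,5),\qquad(2,3,4,1,5),\qquad(4,3,2,1,5).
\]

\begin{theorem}
\label{thm:order}
In the setting of Theorem~\ref{thm:main}, suppose $\chi>0$.
\begin{enumerate}
\item[(a)] There are $\eta,C>0$ with the following property. If $\|\xi\|\le\eta$ and every two indices differ by more than $C\|\xi\|^{3/2}$, then every optimal order is middle-out.
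\item[(b)] Fix $\xi_1,\ldots,\xi_N$ with distinct indices. For all sufficiently small $\varepsilon>0$, every optimal order of the team $\varepsilon\xi_1,\ldots,\varepsilon\xi_N$ maximizes $\Psi$ and is middle-out. An order that maximizes $\Psi$ can be found in $O(N^2)$ arithmetic operations.
\end{enumerate}
If $\chi<0$, the same statements hold with ``worst'' in place of ``optimal.''
\end{theorem}

\begin{IEEEproof}
List the indices from the last voter to the first as $x_1,\ldots,x_N$. Let $G$ be the smallest difference between two of them, and let $c_{\min}=\min_mc_m$. Fix $i\ge2$. For $m\ge i$, let $M_m$ be the mean of $x_1,\ldots,x_m$ with $x_i$ left out. Exchanging the agents in positions $i$ and $j>i$ changes $\Psi$ by
\begin{equation}
 \sum_{m=i}^{j-1}c_m\,\frac{m-1}{m}\Big[(x_j-M_m)^2-(x_i-M_m)^2\Big].
 \label{eq:swap}
\end{equation}

Suppose that $x_i\ge M_i$ and that some earlier voter has a larger index. Take the least $j>i$ with $x_j>x_i$. Then $M_m\le x_i$ for $i\le m<j$, so~\eqref{eq:swap} is at least $c_{\min}G^2/2$. The same holds if $x_i\le M_i$ and some earlier voter has a smaller index.

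Now consider an order whose score is less than $c_{\min}G^2/2$ below the maximum. By the preceding paragraph, each $x_i$ with $i\ge2$ lies above all earlier indices if $x_i\ge M_i$, and below all of them if $x_i\le M_i$. The score is unchanged when the last two voters are exchanged, so the case $i=2$ applies to both of them. Since $M_2=x_1$, the larger of their indices is the overall maximum and the smaller is the overall minimum. No voter has an index between those of two earlier voters, so the ranks are consecutive at every moment. The order is therefore middle-out.

Thus any order that is not middle-out can be improved in score by at least $c_{\min}G^2/2$. For large enough $C$, the resulting change in~\eqref{eq:main} exceeds the remainder terms, which proves (a). In (b), a nonzero difference of scores is of order $\varepsilon^2$ and the remainder is $O(\varepsilon^3)$. The sign of $\chi$ decides whether a higher score lowers or raises the risk.

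For the algorithm, note that the last $m$ voters of a middle-out order consist of the $i$ highest and $j$ lowest agents, with $i,j\ge1$ and $i+j=m$. Maximizing $\Psi$ is therefore a longest-path problem on the grid of pairs $(i,j)$, starting at $(1,1)$ and increasing one coordinate at each step. After sorting, prefix sums give each $S_m$ in constant time, and~\eqref{eq:weights} gives each $c_m$ in $O(N)$ operations.
\end{IEEEproof}

\section{Gaussian Likelihoods}
\label{sec:gauss}

Let an agent observe $H$ plus zero-mean Gaussian noise of variance $1/d^2$, so that her SNR is $d^2$. Let $\varphi$ and $Q$ be the standard normal density and tail function, and let $h=\varphi/Q$. We use the classical facts that $h(x)>\max\{x,0\}$, that $0<h'<1$~\cite{Sampford}, and that $h(x)-x\to0$ as $x\to\infty$.

With $y_0=t/d+d/2$ and $y_1=t/d-d/2$, we have $\alpha=Q(y_0)$, $\beta=Q(y_1)$, and $v(t)=-u(-t)$. Differentiation gives
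\[
 u'=\frac{h(y_0)-h(y_1)}{d},\qquad \partial_du=\frac{y_0h(y_1)-y_1h(y_0)}{d}.
\]
The function $x/h(x)$ is strictly increasing, because $h-xh'>0$. Hence
\begin{equation}
 0<u',v'<1,\qquad \partial_du>0>\partial_dv .
 \label{eq:gaussmono}
\end{equation}
For each $d>0$, the family with parameters $d+\xi$ is therefore regular, and its index is a positive multiple of $\xi$. Ranking by index is ranking by SNR.

\subsection{When the Rule Reverses}

\begin{theorem}
\label{thm:phase}
For Gaussian likelihoods and each $d>0$, there is a finite $\tau(d)>d^2/2$ such that $\chi>0$ for $|t^*|<\tau(d)$ and $\chi<0$ for $|t^*|>\tau(d)$. Consequently, for each $1<L<N$ there is a nonempty bounded open interval $\mathcal I=\mathcal I(d,L,N)$ such that $\chi>0$ for $\theta\in\mathcal I$ and $\chi<0$ for $\theta$ outside its closure. For majority rule with odd $N$, this interval is symmetric about $0$.
\end{theorem}

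\begin{IEEEproof}
We have $\chi=[g(y_0)-g(y_1)]/d$, where $g(x)=h(x)-h(-x)-x$. The function $g$ is odd and analytic, and it tends to $0$ at infinity. Also $g=-F'/F$ for $F(x)=Q(x)Q(-x)/\varphi(x)$. The classical identity~\cite{Owen}
\[
 Q(x)Q(-x)=\frac1\pi\int_0^1\frac{e^{-x^2(1+s^2)/2}}{1+s^2}\,ds
\]
shows that $g(x)/x$ is the mean of $s^2$ under a decreasing density on $[0,1]$. Hence $0<g(x)\le x/3$ for $x>0$.

We claim that $g$ has no local minimum on $(0,\infty)$. Differentiating $F'=xF+2Q-1$ twice gives $F'''=(2+x^2)F'+xF$. In terms of $g$, this reads
\[
 g''=3gg'+\Xi(x,g),\qquad \Xi(x,y)=(2+x^2)y-y^3-x .
\]
Suppose $x_2>0$ is a local minimum. Since $g$ vanishes at $0$ and at infinity, there are local maxima $x_1\in(0,x_2)$ and $x_3>x_2$ at which $g$ exceeds $g(x_2)$. For $i=1,3$ we have $\Xi(x_i,g(x_i))\le0$. The function $\Xi(x_i,\cdot)$ is strictly increasing on $[0,x_i/3]$, so $\Xi(x_i,g(x_2))<0$. Convexity of $\Xi$ in $x$ now gives $g''(x_2)=\Xi(x_2,g(x_2))<0$, a contradiction.

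Thus $g$ increases strictly on $[0,x^*]$ and decreases strictly on $[x^*,\infty)$ for some $x^*>0$. The number $\chi$ is even in $t$, so let $t\ge0$. It is positive if $y_1\le0$, that is, if $t\le d^2/2$. For $y_1>0$, it is positive if $y_0\le x^*$, negative if $y_1\ge x^*$, and strictly decreasing in $t$ in between. This gives $\tau(d)$. By~\eqref{eq:tstar}, $\theta$ is a decreasing bijective function of $t^*$, and this function is odd when $L-1=N-L$.
\end{IEEEproof}

For illustration, take $d=1$ and majority rule with three agents. Odds $w_0/w_1$ of about $200$ give $t^*=2.5$. Then $\chi<0$, since $g(3)\approx0.279$ and $g(2)\approx0.318$. Reversal can also occur with equal priors. If $L\ge2$, $d$, and $\theta$ are fixed, then~\eqref{eq:tstar} forces $t^*\to\infty$ as $N\to\infty$, so $\chi<0$ for all large $N$.

\subsection{Three and Four Agents}

\begin{corollary}
\label{cor:small}
Fix $d>0$ and $\theta$, and consider Gaussian agents.
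\begin{enumerate}
\item[(a)] Let $N=3$ and $L=2$, and let the three parameters be distinct and sufficiently close to $d$. The median agent is the unique best first voter if $\theta\in\mathcal I$. She is the unique worst first voter if $\theta$ is outside the closure of $\mathcal I$.
\item[(b)] Let $N=4$, $L\in\{2,3\}$, and $\theta\in\mathcal I$. Let the parameters be $d+\varepsilon z_i$, with $z_1>z_2>z_3>z_4$ fixed and $\varepsilon>0$ sufficiently small. The second-best agent must vote first if $z_1-z_2>z_3-z_4$. The third-best agent must vote first if $z_1-z_2<z_3-z_4$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For (a), regard $R^*$ as a function of the three parameters. By smoothness,
\[
 R^*(x,y,z)-R^*(y,x,z)=(x-y)\,M(x,y,z)
\]
with $M$ smooth near $(d,d,d)$. Theorem~\ref{thm:main}, applied at each nearby point of the diagonal, gives $M(z,z,z)=0$. At $(d,d,d)$ it shows that the quadratic part of the left side is a positive multiple of
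\[
 \chi\,[(x-z)^2-(y-z)^2]=\chi\,(x-y)(x+y-2z).
\]
So $\partial_xM$ and $\partial_yM$ have the sign of $\chi$ in a small cube around $(d,d,d)$. If $y$ is the median, then $x-y$, $x-z$, and $y-z$ have a common sign. Hence $(x-y)M(x,y,z)$ has the sign of $\chi$.

For (b), Theorem~\ref{thm:order} puts the two extremes last, which fixes $S_2$. Now $S_3$ equals $S_4$ minus $4/3$ times the squared deviation of the first voter's index from the mean of all four. So the middle agent nearer to that mean votes first. This is the second-best agent exactly when $z_2+z_3<z_1+z_4$.
\end{IEEEproof}

The four-agent example of~\cite{RG} has parameters $2,\sqrt2,1,2/3$. We do not claim that it lies in the neighborhood covered by the corollary. Its top gap does exceed its bottom gap, however, so the order found there is the one that (b) selects. The corollary shows that this order cannot be inferred from the ranks alone.

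\subsection{Departures from Gaussian Likelihoods}

Outside a one-parameter family, the index need not follow the quality of the signals.

\begin{corollary}
\label{cor:any}
For every $1<L<N$ there is a prior with the following property. For every permutation of the ranks $1,\ldots,N$, there is a team with strictly increasing likelihood ratios and strictly nested ROC curves whose optimal order, in terms of ROC rank, is that permutation. This optimal order is unique up to exchanging the last two voters.
\end{corollary}

\begin{IEEEproof}
Start from a Gaussian type with parameter $d$. The analytic function $u'-v'$ tends to $1$ as $t\to\infty$, so it is nonzero at some $t^*\in(0,d^2/2)$. Choose $\theta$ by~\eqref{eq:tstar}. Then $\chi>0$ by Theorem~\ref{thm:phase}. Let $y^*=t^*/d+d/2$. Let $\psi$ be smooth and compactly supported, with $\psi(y^*)=0$ and $\psi'(y^*)=1$. Define types $\xi=(a,b)$ by
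\[
 \P_0\{Y>y\}=Q(y),\qquad \P_1\{Y>y\}=Q\big(y-d-a-b\,\psi(y)\big).
\]
For small $\xi$ the log-likelihood ratio is an increasing diffeomorphism of $\R$, so the family is regular.

Changing $b$ leaves the probabilities of $\{Y>y^*\}$ unchanged, and it changes the log-likelihood ratio at $y^*$ at rate $-1$. Hence $\partial_bu=u'$ and $\partial_bv=v'$ at $(t^*,0)$. The index is therefore $\zeta_aa+\zeta_bb$, where $\zeta_a$ is the Gaussian coefficient and
\[
 \zeta_b=\frac{u'}{1-u'}-\frac{v'}{1-v'}\ne0 .
\]
Neither coefficient depends on the choice of $\psi$.

In the notation of the proof of Theorem~\ref{thm:order},
\[
 \Psi=\sum_{i<j}(x_i-x_j)^2\sum_{m=j}^{N-1}\frac{c_m}{m},
\]
and the inner sum is strictly decreasing in $j$. So two orders give different polynomials in the agents' indices unless they agree up to exchanging the last two voters. Generic indices thus have a unique maximizing order, up to that exchange. Label such indices $z_1,\ldots,z_N$ so that this order is the prescribed permutation.

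Give the agent of rank $n$ the type $\varepsilon(-n,b_n)$, where $b_n=(z_n+\zeta_an)/\zeta_b$. Her index is $\varepsilon z_n$. Choose $\psi$ so that $|b_n\psi|<1/2$ everywhere for all $n$. Then $-n+b_n\psi(y)$ is strictly decreasing in $n$ for each $y$, so the ROC curves are strictly nested in rank order. Theorem~\ref{thm:order}(b) completes the proof.
\end{IEEEproof}

\section{Three Gaussian Agents with Arbitrary SNRs}
\label{sec:three}

We now drop the requirement that the agents be nearly identical. Let $N=3$ and $L=2$. In this section the agents are numbered by strength, with parameters $d_1>d_2>d_3>0$ and SNRs $\gamma_i=d_i^2$. Only the choice of the first voter matters~\cite{RG}. Let $R_i$ be the minimum risk when Agent $i$ votes first, and let $j$ and $k$ denote the other two agents. We write $x_+=\max\{x,0\}$.

\subsection{Small Noise}

\begin{theorem}
\label{thm:high}
Fix $w_0,w_1>0$ and $d_1>d_2>d_3>0$, and give the agents the parameters $\lambda d_1,\lambda d_2,\lambda d_3$. As $\lambda\to\infty$, $-2\lambda^{-2}\log R_i$ converges to the number $E_i$ determined by
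\begin{equation}
 E_i=d_i^2/4+(p_i)_+^2=(d_j-p_i)_+^2+(d_k-p_i)_+^2,\qquad p_i\in\R .
 \label{eq:exponent}
\end{equation}
Moreover $E_2>\max\{E_1,E_3\}$. In particular, the median agent is the unique best first voter for all sufficiently large $\lambda$.
\end{theorem}

\begin{IEEEproof}
By monotonicity, \eqref{eq:exponent} has a unique solution $p_i$. Scale the signals to have unit variance and means $0$ and $\lambda d_n$. Replacing $w_0$ and $w_1$ by $1$ changes the risk by a bounded factor. By symmetry we may then assume that the first signal threshold is at most $\lambda d_i/2$.

After a first vote of $1$, the other two agents face the \textsc{or} rule. Let $\lambda p$ be the smaller of their signal thresholds. The errors in this branch contribute at least
\begin{equation}
 Q(\lambda d_i/2)\,Q(\lambda p)+\tfrac12\,Q(\lambda(d_j-p))\,Q(\lambda(d_k-p)).
 \label{eq:branch}
\end{equation}
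The first term decreases in $p$ and the second increases, so~\eqref{eq:branch} is at least the smaller of the two terms at $p=p_i$. Conversely, use the first threshold $\lambda d_i/2$, both thresholds $\lambda p_i$ after a vote of $1$, and the mirror-image thresholds after a vote of $0$. The risk is then at most four times~\eqref{eq:branch} at $p=p_i$. Since $-2\lambda^{-2}\log Q(\lambda x)\to x_+^2$, the limit is $E_i$.

To compare the exponents we use a consequence of~\eqref{eq:exponent}. If $E>d_i^2/4$ and $p=\sqrt{E-d_i^2/4}$, then
\begin{equation}
 E_i-E\quad\text{has the sign of}\quad(d_j-p)_+^2+(d_k-p)_+^2-E .
 \label{eq:test}
\end{equation}
Taking $i=2$ and $E=d_1^2/4$ shows that $E_2>d_1^2/4$. We may therefore assume that the competing exponent, $E_1$ or $E_3$, exceeds $d_1^2/4$. Rescale the $d_n$ so that it equals $1$.

Let $2x>2y$ be the parameters of the two candidates for first voter, and let $2z$ be that of the third agent. Then $0<x,y,z<1$. Put
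\[
 a=\sqrt{1-x^2},\qquad b=\sqrt{1-y^2},\qquad s=x+y,\qquad c=a+b,
\]
\[
 F_x=(2y-a)_+^2+(2z-a)_+^2,\qquad F_y=(2x-b)_+^2+(2z-b)_+^2 .
\]
From $b-a=(x-y)s/c$ we obtain
\begin{align}
 (2x-b)^2-(2y-a)^2&=x^2-y^2-2(x-y)(s-c)^2/c,\label{eq:id1}\\
 (2z-a)^2-(2z-b)^2&=x^2-y^2+2(x-y)\,s\,(2z-c)/c.\label{eq:id2}
\end{align}

\emph{Median against weakest.} Here $z>x>y$ and $F_y=1$, and by~\eqref{eq:test} we need $F_x>1$. Note that $2z-b>0$.

We first show that $2z>c$. If $x\ge b$, then $y\ge a$ and $2z>s\ge c$. If $x<b$, then $(2x-b)_+<x$, so $F_y=1$ gives $2z-b>a$. Thus~\eqref{eq:id2} exceeds $x^2-y^2$, and it suffices to show that
\[
 (2x-b)_+^2-(2y-a)_+^2\le x^2-y^2 .
\]
This is trivial if $2x\le b$, and it follows from~\eqref{eq:id1} if $2y\ge a$. In the remaining case, $16x^2>4b^2>3+x^2$, so $x^2>1/5$ and
\[
 (4xb)^2>4x^2(3+x^2)=(1+3x^2)^2+(5x^2-1)(1-x^2)>(1+3x^2)^2 .
\]
The inequality $4xb>1+3x^2$ is the same as $(2x-b)^2<x^2-y^2$.

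\emph{Median against strongest.} Here $x>y>z$ and $F_x=1$, and we need $F_y>1$. We may assume $2x-b\le1$.

We first show that $3s\le4c$. This is clear if $x\le4/5$. Otherwise $b\ge2x-1>0$ gives $y\le2\sqrt{x(1-x)}$, and
\[
 4c-3s\ge5x-4+\sqrt{1-x}\,\big(4\sqrt{1+x}-6\sqrt x\big)
 =(5x-4)\left(1-\frac{4\sqrt{1-x}}{4\sqrt{1+x}+6\sqrt x}\right)\ge0 .
\]
In particular $x-y\ge\frac34(b-a)$. Write $P=2y-a$ and $P'=2z-a<P$. Then
\[
 1-P\ge(2x-b)-P=2(x-y)-(b-a)\ge\tfrac12(b-a)>0 .
\]
So $F_x=1$ forces $P'>0$, $P^2+P'^2=1$, and $P>1/\sqrt2$. It follows that $P'\ge2(1-P)\ge b-a$, that is, $2z-b\ge0$. All four quantities inside the positive parts are therefore nonnegative. By~\eqref{eq:id1} and~\eqref{eq:id2}, it remains to prove
\begin{equation}
 s\,(c-2z)>(s-c)^2 .
 \label{eq:last}
\end{equation}

Suppose $s\le c$. Since $2z<s$, the left side minus the right side exceeds $(c-s)(2s-c)$. This is nonnegative because $2s-c=P+(2x-b)>0$.

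Suppose $s>c$. The identity $x^2-b^2=y^2-a^2$ and the inequality $x+b>y+a$ give $y-a>x-b>0$. Hence $y-a>(s-c)/2$. Also $P+y\ge\frac32P>1$ and $b+P'<2$. Therefore
\[
 c-2z=b-P'=\frac{P^2-y^2}{b+P'}=(y-a)\,\frac{P+y}{b+P'}>\frac{s-c}{4}.
\]
Since $3s\le4c$ means $s\ge4(s-c)$, this proves~\eqref{eq:last}.
\end{IEEEproof}

\subsection{Skewed Priors}

\begin{theorem}
\label{thm:rare}
Fix Gaussian SNRs $\gamma_1>\gamma_2>\gamma_3>0$. For all sufficiently large $|\theta|$, the unique best first voter is the median agent if
\[
 \gamma_1^3>\gamma_2\gamma_3(2\gamma_1+\gamma_3),
\]
and it is the weakest agent if $\gamma_1^3<\gamma_2\gamma_3(2\gamma_1+\gamma_3)$.
\end{theorem}

\begin{IEEEproof}
By symmetry, let $\theta=-K$ with $K\to\infty$. The team maximizes
\[
 J=\P_1\{\Hhat=1\}-e^K\,\P_0\{\Hhat=1\},
\]
and we write $J_i$ for the maximum when Agent $i$ votes first. Say that a nonnegative quantity has \emph{rate} $I$ if $-2K^{-2}$ times its logarithm tends to $I$. Thresholds again refer to log-likelihood ratios. If $t/K\to x\in[-\infty,\infty]$, then $\beta_i(t)$ has rate $x_+^2/\gamma_i$.

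\emph{Pairs of agents.} Define
\[
 U_{ij}(t)=\max_s\big[\beta_i(t)\beta_j(s)-e^K\alpha_i(t)\alpha_j(s)\big]\ge0,\qquad V_{ij}=V_{ji}=\max_tU_{ij}(t).
\]
For $t<\infty$ the maximizing threshold is $s=K-u_i(t)$, and then
\[
 (1-e^{-1})\,\beta_i(t)\beta_j(s+1)\le U_{ij}(t)\le\beta_i(t)\beta_j(s).
\]
By~\eqref{eq:gaussmono}, $0\le u_i(t)-t_+\le u_i(0)$. So if $t/K\to x$, both $U_{ij}(t)$ and $\beta_i(t)\beta_j(s)$ have rate
\[
 I_{ij}(x)=\frac{x_+^2}{\gamma_i}+\frac{(1-x_+)_+^2}{\gamma_j}.
\]
This function has its unique minimum $e_{ij}=1/(\gamma_i+\gamma_j)$ at $x=\gamma_ie_{ij}$. Hence $V_{ij}$ has rate $e_{ij}$, and $U_{ij}(t)=o(V_{ij})$ unless $x=\gamma_ie_{ij}$. Note that $e_{12}<e_{13}<e_{23}$.

We compare each $J_i$ with $V=V_{12}+V_{13}$. For $\{i,j\}=\{2,3\}$, put $x_i=\gamma_ie_{1i}$ and
\[
 g_i=I_{ij}(x_i)=\frac{\gamma_1^2+\gamma_2\gamma_3}{\gamma_j(\gamma_1+\gamma_i)^2},\qquad
 \ell_i=\frac{x_i^2}{\gamma_i}+e_{1j}=e_{12}+e_{13}-\gamma_1e_{1i}^2 .
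\]
We have $\gamma_2(\gamma_1+\gamma_3)^2-\gamma_3(\gamma_1+\gamma_2)^2=(\gamma_2-\gamma_3)(\gamma_1^2-\gamma_2\gamma_3)>0$. Therefore
\begin{equation}
 g_3<g_2,\qquad \ell_3<\ell_2,\qquad e_{13}<\ell_2 .
 \label{eq:rates}
\end{equation}

\emph{Upper bounds.} Let Agent $i$ vote first with an optimal threshold $t$. The decision is $1$ on the vote sequences $11$, $101$, and $011$. Every threshold satisfies $1-\alpha\ge1-\beta$, so bounding the three contributions separately gives
\begin{equation}
 J_i\le U_{ij}(t)+U_{ik}(t)+(1-\beta_i(t))\,V_{jk}.
 \label{eq:upper}
\end{equation}
It suffices to argue along subsequences on which $t/K$ has a limit $x\in[-\infty,\infty]$ for each choice of $i$.

For $i=1$, the limit cannot minimize both $I_{12}$ and $I_{13}$. Since $V_{23}=o(V_{13})$ and $V_{13}=o(V_{12})$, \eqref{eq:upper} gives
\begin{equation}
 J_i-V\le-(1-o(1))\,V_{13}.
 \label{eq:bad}
\end{equation}
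For the same reason, \eqref{eq:bad} holds for $i\in\{2,3\}$ if $x\ne x_i$. If $x=x_i$, then with $\{i,j\}=\{2,3\}$,
\begin{equation}
 J_i-V\le U_{ij}(t)-\beta_i(t)V_{1j},
 \label{eq:good}
\end{equation}
and the two terms on the right have rates $g_i$ and $\ell_i$.

\emph{Lower bounds.} Let $\{i,j\}=\{2,3\}$. Agent $i$ votes first with a threshold $t$ that maximizes $U_{i1}$, so $t/K\to x_i$. After a vote of $1$, both other agents use $s=K-u_i(t)$. After a vote of $0$, they use thresholds $s_1,s_j$ that attain $V_{1j}$. Apply inclusion--exclusion and discard the positive $\P_0$ terms of the two triple intersections. This gives
\[
 J_i-V\ge U_{ij}(t)-\beta_i(t)\beta_j(s)\beta_1(s)-\beta_i(t)\beta_1(s_1)\beta_j(s_j).
\]
The three terms have rates $g_i$, $g_i+(1-x_i)^2/\gamma_1$, and $\ell_i$. The second is negligible compared with the first. Hence
\begin{equation}
 J_i-V\ge(\text{a quantity of rate }g_i)-(\text{a quantity of rate }\ell_i).
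 \label{eq:lower}
\end{equation}

\emph{Comparison.} Since $e_{13}<\ell_2$, \eqref{eq:bad} and~\eqref{eq:lower} give $J_2>J_1$ for large $K$.

Suppose $g_3>\ell_3$. By~\eqref{eq:bad} or~\eqref{eq:good}, $V-J_3$ is at least a quantity of rate $e_{13}$ or $\ell_3$. By~\eqref{eq:lower}, $V-J_2$ is at most a quantity of rate $\ell_2$. So $J_2>J_3$ by~\eqref{eq:rates}.

Suppose $g_3<\ell_3$. Then $J_3-V$ is at least a quantity of rate $g_3$, while $J_2-V$ is at most a quantity of rate $g_2$. So $J_3>J_2$ by~\eqref{eq:rates}.

Finally, $g_3<\ell_3$ means $(1-x_3)^2/\gamma_2<e_{12}$, or $\gamma_1^2(\gamma_1+\gamma_2)<\gamma_2(\gamma_1+\gamma_3)^2$. This is the inequality $\gamma_1^3<\gamma_2\gamma_3(2\gamma_1+\gamma_3)$, and the reversed inequalities correspond in the same way.
\end{IEEEproof}

The three-agent example of~\cite{RG} has SNRs $4,1,4/9$, well on the median side of this boundary. For the SNRs $5,4,3$ we have $125<156$, so the weakest agent should vote first when one hypothesis is rare enough.

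\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary and Interpretation of Results}

For nearly identical agents from a regular family, the value of a voting order is determined to second order by how diverse the remaining voters are at each stage. Expression~\eqref{eq:bracket} shows why. After a vote of $1$ the remaining team would like to adjust its thresholds as under the \textsc{and} rule, and after a vote of $0$ as under the \textsc{or} rule. These two adjustments alone would make the order irrelevant. The only coupling between them is the term $AB\chi(s_1-s_0)^2$, and it accounts for the whole second-order effect of the order.

This explains the patterns reported in~\cite{RG} and also shows their limits. The median rule is the three-agent case of the middle-out rule. For Gaussian agents it holds at small noise for all distinct SNR ratios, but it can fail under a skewed prior. Letting the second-best of four agents speak first depends on the spacing of the SNRs. For general likelihoods, no rule based only on the ranking of the ROC curves can be correct.

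\subsection{Limitations and Possible Extensions}

The ordering rule for general $N$ is local. Its neighborhood depends on $N$, $L$, the prior, and the family, and we have not estimated its size. It gives no information when $\chi=0$. When $\chi<0$, the best orders for a fixed pattern of small differences minimize $\Psi$, but we have described the shape only of the worst ones. Theorem~\ref{thm:rare} identifies the best order, but the advantage of that order becomes very small as the prior becomes extreme.

We have not proved the median rule for every triple of Gaussian SNRs at $\theta=0$. Corollary~\ref{cor:small} and Theorem~\ref{thm:high} establish it for nearly equal SNRs and for small noise, and we conjecture that it holds for all triples.

Finally, we kept the threshold rules and the predetermined order of~\cite{RG}. Agents might instead be allowed to vote $1$ on low signals, or the chair might choose each speaker after hearing the earlier votes. Our results do not cover either variant.

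\end{document}
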